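# Metric Privacy in the Multi-Message Shuffled Model: Independent Messages Cost Exponentially More

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed mean estimation (DME) in the multi-message shuffled (MMS) model when the privacy loss must be proportional to the change in a client's input. This guarantee protects individual records of clients who hold many. Under client-level privacy, Girgis and Diggavi match the accuracy of the Gaussian mechanism for a scalar with $O(\log(n\epsilon^2))$ independently randomized bits. We prove that their approach cannot give the proportional guarantee. Any protocol whose messages are independent given the input needs $\tilde\Omega(n\epsilon^2)$ messages, whatever their length and whatever the server computes. The bound follows from a trade-off between messages and error, which we match. For additive analyzers it extends to every dimension $d$. We then show that correlated messages remove the cost: $O(d\log(n\epsilon^2/d))$ bits suffice, which is order optimal.

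## I. Introduction

In federated learning (FL), a server trains a model by repeatedly averaging vectors computed by $n$ clients. These vectors must be kept private and must fit in few bits. In the shuffled model [2], messages are anonymized before the server sees them, which can bring the error close to that of central differential privacy (DP).

**Private DME:** Girgis and Diggavi [1] write each input in binary, apply randomized response to the bits with non-uniform budgets, and use a separate shuffler for each bit. When $d<n\epsilon^2$, this attains the mean squared error (MSE) of the Gaussian mechanism, $O(d\log(1/\delta)/(n\epsilon)^2)$, with $O(d\log(n\epsilon^2/d))$ bits per client.

**Privacy frameworks:** The learning problem in [1, Section III] asks for privacy of the individual records held by each client. If a client averages $M$ records, one record moves its vector by $O(1/M)$. The privacy loss of the Gaussian mechanism shrinks in proportion, a property known as *metric privacy* [4]. Binary expansion lacks this property, because $1/2$ and a number just below it differ in every bit. At a fixed record-level guarantee, the error bound of [1] therefore exceeds the central one by a factor $M^2$. We ask whether a better encoding or privacy allocation can remove this loss.

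**Contributions:** Call a protocol *independent* if each client's messages are independent given its input, as in [1].

- For scalars and $\epsilon\le1$, every independent metric-private protocol with $k$ messages has $\Omega(\sqrt{n\epsilon^2/k})$ times the central MSE (Theorem 1). Alphabets and analyzers are arbitrary.
- This trade-off is attained when $k$ is at least about $(n\epsilon^2)^{1/3}$ (Theorem 2).
- For additive unbiased analyzers, the same loss occurs in every dimension, up to logarithmic factors (Theorem 4). The saving of [1] in low dimension disappears.
- With correlated messages, metric privacy has the same order of communication cost as client-level privacy (Theorems 3 and 5).

The core idea of the lower bound is that independent protocols hide large changes too well. Suppose small changes are hidden when all other clients hold $0$. We show that a change from $0$ to $1$ is then almost invisible when the other clients are spread over $[0,1]$, so the mean cannot be estimated accurately.

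### A. Related Work

**Private DME:** Chen et al. [6] obtain a client-level trade-off similar to [1]. For unbiased protocols, Asi et al. [7] show that optimal error requires $\Omega(\min\{d,n\epsilon^2\}/\log n)$ messages, which is vacuous for scalars. Single-message lower bounds appear in [7], [8], [9], [12]. Under client-level privacy, $O(\log\log n)$ independent messages already give nearly central error for a scalar [10]. We know of no earlier polynomial lower bound on the number of independent messages for this task.

**Metric privacy with shuffling:** The closest protocols are those of Cheu et al. [3] and Athanasiou et al. [5]. Their guarantees depend on the distance between inputs, and they use unary encodings, with about $\sqrt n$ bits per coordinate in [3]. One can also emulate secure aggregation by shuffling [10], [11] and add discrete noise [14], using at least $\log n$ bits per coordinate. Theorem 5 replaces this cost by $O(\log(n\epsilon^2/d))$.

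**Techniques:** We use the privacy blanket viewpoint of [9], the zero-sum noise of Ghazi et al. [12], [13], and signed-digit representations [19]. The protocol of Theorem 2 interpolates between unary encoding and the Poisson binomial mechanism [15].

**Paper organization:** Sections II and III give the definitions, Section IV the results, and Section V the main lemmas. Full proofs are in the appendices.

## II. Preliminaries

The letters $c,C$ denote positive absolute constants, which may change between occurrences. For continuous alphabets, read sums as integrals.

### A. Distances Between Distributions

Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. It is a metric and obeys data processing. Its square is jointly convex, and $\mathrm{TV}^2\le H^2\le\min\{2\mathrm{TV},\mathrm{KL},\chi^2\}$. The quantity $1-H^2/2$ is multiplicative over products. Hence product laws satisfy $H^2\le\sum_jH_j^2$, and also $\sum_jH_j^2\le2H^2$ when $H\le1$.

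Suppose a statistic has variance at most $V$ under both $P$ and $Q$, and its two means differ by $\mu$. Centering it at their midpoint and applying Cauchy–Schwarz gives
$$\mu^2\le H^2(P,Q)\,(4V+\mu^2).\tag{1}$$

Let $\mathsf z(P,Q)$ be the least $a\ge0$ such that both Rényi divergences $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$ are at most $\alpha a^2$ for all $\alpha>1$. We use the following facts from [16].

- $\mathsf z$ obeys data processing, and $\mathsf z^2$ is subadditive over products.
- For two mixtures with the same weights, $\mathsf z$ is at most its largest value on corresponding components.
- $\mathsf z$ satisfies the triangle inequality. For distances $a$ and $b$, take $s=(a+b)/b$ in
$$D_\alpha(P\|Q)\le\tfrac{s\alpha}{s\alpha-1}D_{\frac{s\alpha-1}{s-1}}(P\|R)+D_{s\alpha}(R\|Q).$$

### B. Privacy Definitions

Two laws are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability given by the other, plus $\delta$. Two datasets are *neighbors at distance $\Delta$* if they differ in one client's input, by $\Delta$ in Euclidean norm.

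**Definition 1** (Metric DP). A mechanism is $(\epsilon,\delta)$-metric DP if its outputs on neighbors at any distance $\Delta\le1/\epsilon$ are $(\epsilon\Delta,\delta)$-close.

**Definition 2** (Metric concentrated DP). A mechanism is $(\rho,\beta)$-metric CDP if its two output laws on neighbors at any distance $\Delta$ are within total variation $\beta$ of laws $P$ and $Q$ with $\mathsf z(P,Q)\le\sqrt\rho\,\Delta$.

The Gaussian mechanism with MSE $d/(2n^2\rho)$ is $(\rho,0)$-metric CDP. Our scalar lower bound needs only a weak condition at one scale, given by an integer $M$:
$$H^2\le\rho/M^2\quad\text{between the outputs on neighbors at distance }1/M.\tag{2}$$

**Lemma 1.**

(a) If the outputs on neighbors at distance $1/M$ are $(\epsilon/M,\delta)$-close and $\delta\le\epsilon^2/(4M^2)$, then (2) holds with $\rho=\epsilon^2$.

(b) $(\rho/4,\rho/(32M^2))$-metric CDP implies (2).

(c) $\big(\epsilon^2/(16\ln(2/\delta)),\delta/8\big)$-metric CDP implies $(\epsilon,\delta)$-metric DP.

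*Proof.* An $(\epsilon',\delta)$-close pair is a post-processing of $\epsilon'$-randomized response that reveals its input with probability $\delta$ [17]. Hence $H^2\le2-2(1-\delta)/\cosh(\epsilon'/2)\le2\delta+\epsilon'^2/4$, which gives (a). Part (b) follows from $H\le\mathsf z+2\sqrt{2\beta}$. For (c), laws with $\mathsf z\le a$ are $(a^2+2a\sqrt{\ln(2/\delta)},\delta/2)$-close [16], and the total variation errors add at most $(1+e)\delta/8$. ∎

## III. Problem Formulation

We use the MMS model of [1]. Client $i\in[n]$ holds $x_i$, which lies in $[0,1]$ or in the unit Euclidean ball of $\mathbb R^d$. A common local randomizer maps $x_i$ to messages $Y_{i1},\dots,Y_{ik}$. Shuffler $j$ releases the multiset $\{Y_{1j},\dots,Y_{nj}\}$. Privacy is required of these $k$ multisets jointly, which we call the *view*. The analyzer maps the view to an estimate $\hat x$, and
$$\mathsf{MSE}=\sup_{x_1,\dots,x_n}\mathbb E\Big\|\hat x-\frac1n\sum_ix_i\Big\|_2^2.$$

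The protocol is *independent* if $Y_{i1},\dots,Y_{ik}$ are independent given $x_i$. The analyzer is *additive* if $\hat x=\frac1n\sum_{i,j}f_j(Y_{ij})$ for some functions $f_j$. The protocols of [1] have both properties.

If $x_i$ is the average of $M$ records in $[0,1]$ and $\epsilon\le M$, then $(\epsilon,\delta)$-metric DP gives each record $(\epsilon/M,\delta)$-DP. Values $\epsilon>1$ are therefore also of interest.

## IV. Overview and Main Theoretical Results

### A. Bounded Scalars

**Theorem 1** (Lower bound for independent messages). *Let an independent protocol on $[0,1]$ with $k\le n\rho$ messages satisfy (2), where $\rho\le M^2/3600$. Put*
$$\Phi=\min\Big\{M,\ n,\ \sqrt{n\rho/k}\Big\}.$$
*Then $\mathsf{MSE}\ge c\,\Phi/(n^2\rho)$ in each of the following cases:*

*(i) the analyzer is arbitrary, $M\le\sqrt n$, and $\rho\le c\Phi$;*

*(ii) the analyzer is additive and unbiased.*

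Take $M=\lfloor\sqrt n\rfloor$ and apply Lemma 1(a). For $\epsilon\le1$, $\delta\le\epsilon^2/(4n)$ and $k\le cn\epsilon^2$, every independent $(\epsilon,\delta)$-metric DP protocol has
$$\mathsf{MSE}\ge\frac{c}{n^2\epsilon^2}\sqrt{\frac{n\epsilon^2}{k}}.$$
Matching the error of [1] therefore takes $k=\Omega(n\epsilon^2/\log^2(1/\delta))$ messages, compared with $O(\log(n\epsilon^2))$ under client-level privacy.

**Remark 1** (Record-level privacy). Theorem 1 also holds if the randomizer sees all $M$ records instead of their average. The proof uses only the inputs $t/M$, which can be replaced by $t$ ones followed by $M-t$ zeros.

**Theorem 2** (Matching protocol). *For $(n\rho)^{1/3}\le k\le cn\rho$, there is an independent protocol with $k$ one-bit messages and an additive unbiased analyzer that is $(\rho,Cke^{-c\sqrt{nk/\rho}})$-metric CDP and has*
$$\mathsf{MSE}\le\frac{C}{n^2\rho}\sqrt{\frac{n\rho}{k}}.$$

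**Remark 2** (The other terms in $\Phi$). Adding Gaussian noise locally attains the term $n$. For the term $M$, send the $M$ bits $\mathbf 1[x\ge t/M]$ by shuffled randomized response [2], and send $x-\lfloor Mx\rfloor/M$ by the protocol of [1]. A change of at most $1/M$ affects only one of these bits and the remainder. For $\epsilon\le M$, this gives $(\epsilon/M,\delta)$-closeness at that distance with MSE $O(M\log(1/\delta)/(n\epsilon)^2)$.

We next allow correlated messages. A *word* is a binary array $a$ with rows $j=0,\dots,m$ and four columns. Its value is $\mathrm{val}(a)=\sum_{j,p}2^{-j}a_{j,p}$. Write $\mathbf e_{j,p}$ for the unit arrays, with $\mathbf e_{m+1,p}=0$.

**Algorithm 1: Local randomizer $\mathcal R_m$, on input $x\in[0,1]$**

1. Independently for $j=0,\dots,m$, draw $Z_j=\lfloor2^jx\rfloor+\mathrm{Bern}(2^jx-\lfloor2^jx\rfloor)$.
2. With $Z_{-1}=0$, set $D_j=Z_j-2Z_{j-1}\in\{-2,\dots,2\}$. Row $j$ of the *data word* has ones in exactly its first $D_j+2$ columns.
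3. Draw $(\pi,p,q)$ uniformly from $\{0,1\}\times[4]\times[3]$.
4. For each row $j\equiv\pi\pmod2$, choose $\mathbf e_{j,p}$ or $\mathbf e_{j+1,q}+\mathbf e_{j+1,q+1}$ by an independent fair coin. The *decoy word* is the sum of these choices.
5. Put the two words in random order and append $\pi$. Send each of the $8m+9$ bits to its own shuffler.

**Theorem 3** (Correlated messages). *Algorithm 1 is $(C4^m/n,\ C(m+1)e^{-cn})$-metric CDP and has an additive unbiased analyzer with $\mathsf{MSE}\le4^{-m}/n$. Thus, for $n\rho\ge C$, it attains privacy parameter $\rho$ and $\mathsf{MSE}\le C/(n^2\rho)$ with $O(\log(n\rho))$ bits.*

### B. Bounded $\ell_2$-norm Vectors

**Theorem 4** (Lower bound in every dimension). *Let $\epsilon\le1$, $\delta\le\epsilon^2/(4nd)$ and $k\le cn\epsilon^2$. Every independent $(\epsilon,\delta)$-metric DP protocol on the unit ball with $k$ messages and an additive unbiased analyzer has*
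$$\mathsf{MSE}\ge\frac{c\,d}{n^2\epsilon^2\log(nd)}\sqrt{\frac{n\epsilon^2}{k}}.$$

**Theorem 5** (Vector protocols). *The following $(\rho,\beta)$-metric CDP protocols exist on the unit ball. Both use one-bit messages and additive unbiased analyzers.*

*(a) For $Cd^{2/3}(n\rho)^{1/3}\le k\le cn\rho$, an independent protocol with at most $k$ messages, $\beta=Cke^{-c\sqrt{nk/\rho}}$, and $\mathsf{MSE}\le\frac{Cd}{n^2\rho}\sqrt{n\rho/k}$.*

*(b) For $n\rho\ge Cd$, a protocol with $b=O(d\log(n\rho/d))$ messages, $\beta=Cbe^{-cn}$, and $\mathsf{MSE}\le\frac{Cd}{n^2\rho}$.*

**Remark 3** (Optimality). By Lemma 1(c), part (b) gives $(\epsilon,\delta)$-metric DP with the error and communication of [1] whenever $\delta\ge8\beta$. Its cost is order optimal, since unbiased protocols with $b>d$ bits have MSE $\Omega(4^{-b/d}/n)$ [1, Theorem 6].

**Remark 4** (Scope). Theorems 1 and 2 match up to constants in terms of $\rho$. In terms of $(\epsilon,\delta)$, they differ by $\sqrt{\log(1/\delta)}$. We do not determine the optimal error for $k<(n\rho)^{1/3}$. The lower bounds use the rule of [1] that a client sends one message to each shuffler, so they do not cover the pooled unary bits of [3].

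## V. Proof Outlines

### A. Independent Messages

Let $P_{j,t}$ be the law of message $j$ on input $t/M$. The *crowd of order $r$* consists of:

- $3r$ clients at each of $1/M,2/M,\dots,1$;
- $rM$ further clients at $1$;
- $rM$ clients at $0$.

Let $\nu_{j,r}$ be the law of the multiset that these $5rM$ clients send to shuffler $j$. Write $\nu*P$ for the law of a multiset from $\nu$ together with an independent sample from $P$.

**Lemma 2** (A crowd hides large changes). *Let an independent protocol satisfy (2), with $k\le n\rho$ and $\rho\le M^2/3600$. There are numbers $R_j\ge1$ with $\sum_jR_j\le Cn\rho/\Phi$ such that, for all $j$ and all $r\ge1$,*
$$H^2(\nu_{j,r}*P_{j,M},\ \nu_{j,r}*P_{j,0})\le\frac{R_j}{rM}+CMe^{-cr}.\tag{3}$$

For a crowd of size $\Theta(n)$, the main terms sum to $O(\rho/\Phi)$. The triangle inequality applied to (2) gives only $\rho$.

To prove the lemma, we split each message law into a part dominated by a multiple of $P_{j,0}$ and an excess. Clients at $0$ hide the first part. Privacy forces the excess to vary slowly with $t$. An extra message from the excess can therefore be passed down the crowd, until it reaches clients who use both parts and can exchange one for the other.

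### B. Protocols

The protocols hide a Bernoulli variable among fair coins. Vectors are reduced to scalars by a Lipschitz version of Kashin's representation.

**Lemma 3** (Binomial noise). *For every $r\ge1$, there is an integer variable $\tilde X$ within total variation $Ce^{-cr}$ of $\mathrm{Bin}(r,1/2)$ such that, for all $u,u'\in[0,1]$,*
$$\mathsf z\big(\tilde X+\mathrm{Bern}(u),\ \tilde X+\mathrm{Bern}(u')\big)\le C|u-u'|/\sqrt r.$$

**Lemma 4** (Lipschitz representation). *There are a matrix $U\in\mathbb R^{2d\times d}$ with $U^\top U=I$, a number $\tau=C/\sqrt d$, and a map $a$ from the unit ball to $[-\tau,\tau]^{2d}$ such that $U^\top a(x)=x$ and $\|a(x)-a(x')\|_2\le C\|x-x'\|_2$.*

### C. Putting Things Together

Lemma 2 and a two-point test give Theorem 1. Theorem 4 applies the lemma along a random ray and uses the fact that one private message is nearly orthogonal to that ray.

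In Algorithm 1, changing one $Z_j$ changes the data word exactly as one coin changes a decoy. By Lemma 3, level $j$ contributes $O(2^j\Delta/\sqrt n)$ to $\mathsf z$. These contributions form a geometric series. The noise at every level except the finest cancels in the estimate.

## Appendix A: Proof of Lemma 2

Write $\|g\|_P^2=\sum_yg(y)^2/P(y)$. Let $P^{*r}$ be the law of the multiset of $r$ independent samples from $P$. A client with input $t/M$ has *type* $t$.

### A. Hiding One Message

**Lemma 5.** *Let $P,W,W'$ be probability laws.*

*(a) $H^2(P^{*r}*W,\ P^{*r}*P)\le\|W\|_P^2/r$.*

*(b) If $W,W'\le8P$, then $H^2(P^{*r}*W,\ P^{*r}*W')\le\|W-W'\|_P^2/r+e^{-cr}$.*

*Proof.* The density of $P^{*r}*W$ with respect to $P^{*(r+1)}$ is $L=\frac1{r+1}\sum_iW(Y_i)/P(Y_i)$. Define $L'$ likewise from $W'$. Then $\mathbb E(L-L')^2=\|W-W'\|_P^2/(r+1)$.

The quantity $(\sqrt L-\sqrt{L'})^2$ is at most $(L-L')^2$ when $L+L'\ge1$, and at most $1$ otherwise. For (a), take $W'=P$, so that $L'=1$, and use $\|W-P\|_P^2=\|W\|_P^2-1$. For (b), $L+L'$ is an average of independent variables in $[0,16]$ with mean $2$. Hoeffding's inequality gives $\Pr[L+L'<1]\le e^{-cr}$. ∎

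### B. Consequences of Privacy

Let $h_{j,t}$ be the squared Hellinger distance between the outputs of shuffler $j$ on the datasets $((t-1)/M,0,\dots,0)$ and $(t/M,0,\dots,0)$. The view has a product law on each dataset, so (2) gives
$$h_{j,t}\le\rho/M^2,\qquad\sum_jh_{j,t}\le2\rho/M^2.\tag{4}$$

Fix $j$ and drop it from the notation. Put
$$f=\frac{P_t-P_{t-1}}{P_t+P_{t-1}+nP_0},\qquad E_t=\sum_y\frac{(P_t-P_{t-1})^2}{P_t+P_{t-1}+nP_0}\le2.$$
On the two datasets, the sum of $f$ over all messages has means differing by $E_t$ and variances at most $E_t$. By (1), $E_t\le6h_t$.

Let $N=\max\{\Phi,\ 3600\,n\max_th_t\}$, which lies in $[1,n]$. Split $P_t=A_t+B_t$, where
$$A_t=\min(P_t,NP_0),\qquad B_t=(P_t-NP_0)_+.$$
Define
$$\omega_t=\sum_y\frac{(B_t-B_{t-1})^2}{\max(P_t,P_{t-1})},\qquad\omega=\sum_{t=1}^M\omega_t.$$
We have $|B_t-B_{t-1}|\le|P_t-P_{t-1}|$. Wherever $B_t\ne B_{t-1}$, we also have $\max(P_t,P_{t-1})>NP_0$. Therefore
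$$\omega_t\le(2+n/N)E_t\le18nh_t/N\le1/200.$$
By Cauchy–Schwarz,
$$\|B_t-B_{t-1}\|_1\le\sqrt{2\omega_t}\le1/10.\tag{5}$$

Set $R_j=C(N+M\omega)$. Using (4), $\Phi\le M$ and $k\Phi^2\le n\rho$, we get
$$\sum_jR_j\le C\Big(k\Phi+n\Big(1+\frac M\Phi\Big)\sum_{j,t}h_{j,t}\Big)\le\frac{Cn\rho}\Phi.$$
It remains to bound the left side of (3) by
$$C\Big(\frac N{rM}+\frac\omega r+Me^{-cr}\Big).\tag{6}$$

We change the law of the extra message from $P_M$ to $P_0$ in a bounded number of steps. The *cost* of a step is the squared Hellinger distance between the resulting multisets. By the triangle inequality, it suffices to bound each cost by (6). By data processing, a step may ignore any independent messages whose law it leaves unchanged.

Let $b_t=\|B_t\|_1$, so that $b_0=0$. When $b_t\le3/4$, put $\hat A_t=A_t/(1-b_t)$. Then $\hat A_t\le4P_t$ and $\hat A_t\le4NP_0$. By Lemma 5(a) and the clients at $0$, replacing an extra $\hat A_t$ by $P_0$ costs at most $4N/(rM)$.

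If $b_M\le3/4$, the further clients at $1$ let us replace $P_M$ by $\hat A_M$ at cost at most $4/(rM)$, and the proof is complete. Assume from now on that $b_M>3/4$.

### C. Passing a Message Down the Crowd

Let $t_0$ be the last index with $b_{t_0}<1/4$. Set $B_{M+1}=B_M$ and $\omega_{M+1}=0$. For $t_0<t\le M$, define
$$G_t=\min(B_t,B_{t+1}),\qquad W_t=G_t/\|G_t\|_1.$$
By (5), $\|G_t\|_1\ge1/8$. Thus $W_t\le8B_t\le8P_t$, and also $W_{t-1}\le8P_t$ when $t\ge t_0+2$.

Where $B_t>B_{t\pm1}$, we have $P_t>P_{t\pm1}$. Hence $\|B_t-G_t\|_{P_t}^2\le\omega_{t+1}$ and $\|B_t-G_{t-1}\|_{P_t}^2\le\omega_t$. Since $\|\cdot\|_1\le\|\cdot\|_{P_t}$ and $\|G_{t-1}\|_{P_t}\le1$, normalization loses only a constant factor:
$$\|W_t-W_{t-1}\|_{P_t}\le72\|G_t-G_{t-1}\|_{P_t}\le72\big(\sqrt{\omega_t}+\sqrt{\omega_{t+1}}\big).\tag{7}$$

**Claim.** For $t_0<s<M$, replacing an extra $W_M$ by $W_s$ costs at most $C\omega/r+CMe^{-cr}$, using only $2r$ clients of each type.

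*Proof.* For $s<t\le M$, write $P_t$ as a mixture in which $W_{t-1}$ has weight $1/8$. Condition on the components chosen by the first $r$ clients of each such type. Except with probability $M(7/8)^r$, each type $t$ has a client who chose $W_{t-1}$. Select one per type.

The selected messages and the extra message have laws $W_s,\dots,W_{M-1},W_M$ in the first system, and $W_s,\dots,W_{M-1},W_s$ in the second. Set aside one copy of $W_s$ from each. Since the multiset is unordered, we may pair $W_t$ in the first system with $W_{t-1}$ in the second, for $s<t\le M$.

Group this pair with the second set of $r$ clients of type $t$. The groups are independent, so their costs add. Lemma 5(b), (7) and convexity prove the claim. ∎

### D. Exchanging the Two Parts

Let $t_1$ be the first index after $t_0$ with $b_{t_1}>3/4$. By (5), $t_1-t_0\ge5$ and
$$\tfrac12\le\sum_{t_0<t\le t_1}\sqrt{2\omega_t}\le\sqrt{2(t_1-t_0)\omega}.$$
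Let $\mathcal I$ consist of the third set of $r$ clients of each type $s$ with $t_0<s<t_1$. Then $|\mathcal I|\ge r/(16\omega)$.

For these types, $P_s\ge\frac18\hat A_s+\frac18W_s$. Each client in $\mathcal I$ can therefore sample its message by first drawing a label: $A$ with probability $1/8$, $W$ with probability $1/8$, and a third label otherwise. Labels $A$ and $W$ select $\hat A_s$ and $W_s$.

Suppose we force the label of one uniformly random client in $\mathcal I$ to be $A$. The new law of the labels has density $8\cdot\#\{A\text{ labels}\}/|\mathcal I|$ with respect to the old one. Its $\chi^2$ divergence is $7/|\mathcal I|\le C\omega/r$. The same holds for label $W$.

Now make the following steps.

1. Replace the extra $P_M$ by $W_M$. By Lemma 5(a), this costs at most $8/(rM)$.
2. Force a uniformly random $i\in\mathcal I$ to have label $A$. This costs at most $C\omega/r$. Let $s$ be the type of $i$.
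3. Replace the extra $W_M$ by $W_s$. The claim bounds the cost for each $i$, and convexity bounds it for random $i$.
4. Swap the extra message with that of client $i$. The multiset is unchanged. Client $i$ now has label $W$, and the extra message has law $\hat A_s$.
5. Replace the extra $\hat A_s$ by $P_0$. By convexity, this costs at most $4N/(rM)$.
6. The extra message is now independent of $i$. Stop forcing the label of $i$, at cost at most $C\omega/r$.

The final law is $\nu_r*P_0$, and every cost is bounded by (6). ∎

## Appendix B: Proofs of Theorems 1 and 4 (Lower Bounds)

### A. Arbitrary Analyzers: Theorem 1(i)

Since $1\le\Phi\le\Phi^2\le n\rho$, we have $n\ge\Phi/\rho\ge1/c$. We may therefore assume that $n$ is large.

Take $r=\lfloor n/(10M)\rfloor$. The crowd has at most $n/2$ clients, $rM\ge n/20$, and $Me^{-cr}\le C/n$. Sum (3) over the shufflers. On any dataset containing the crowd, moving another client from $0$ to $1$ changes the view by $H^2\le\eta:=C\rho/\Phi$. We may take $C\ge1$, and the hypothesis $\rho\le c\Phi$ ensures $\eta\le1/4$.

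Let $g=\lfloor1/(2\sqrt\eta)\rfloor$, so that $1/(4\sqrt\eta)\le g\le n/2$. Start with all clients outside the crowd at $0$, and move $g$ of them to $1$. The two views satisfy $\mathrm{TV}\le H\le g\sqrt\eta\le1/2$, while the means differ by $g/n$. Le Cam's two-point bound gives
$$\mathsf{MSE}\ge\frac{g^2}{16n^2}\ge\frac{c\,\Phi}{n^2\rho}.\qquad∎$$

### B. Additive Analyzers: Theorem 1(ii)

Write $\mathbb E_x$ and $\mathrm{Var}_x$ for moments on input $x$, and let $v=n\,\mathsf{MSE}$. Constant datasets show that $\sum_j\mathbb E_xf_j=x$ and $\sum_j\mathrm{Var}_xf_j\le v$ for every $x$. Put
$$\bar v_j=\mathrm{Var}_0f_j+\mathrm{Var}_1f_j+\frac1M\sum_{t=1}^M\mathrm{Var}_{t/M}f_j,$$
so that $\sum_j\bar v_j\le3v$.

Under either law in (3), the sum of $f_j$ over the multiset has variance at most $(3rM+1)\bar v_j$. Lemma 2 holds for every $r$, including crowds larger than $n$. Applying (1) and letting $r\to\infty$ gives
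$$|\mathbb E_1f_j-\mathbb E_0f_j|^2\le12R_j\bar v_j.\tag{8}$$
Hence $1\le\sum_j\sqrt{12R_j\bar v_j}\le C\sqrt{vn\rho/\Phi}$, which is the claimed bound. ∎

### C. Vectors: Theorem 4

Take $\rho=\epsilon^2$ and $M=\lfloor\sqrt n\rfloor$, so that $\Phi\ge\frac12\sqrt{n\epsilon^2/k}$. Let $v=n\,\mathsf{MSE}$, and let $\mathrm{Var}$ denote the trace of the covariance. Since $\sum_j\mathbb E_0f_j=0$, we may center each $f_j$ so that $\mathbb E_0f_j=0$. Put $s_j(x)=(\mathbb E_x\|f_j\|_2^2)^{1/2}$.

For a unit vector $u$, restrict the protocol to the segment from $0$ to $u$. Lemma 1(a) gives (2), so (8) applies to each coordinate of $f_j$. Summing over coordinates and using $R_j\ge1$ gives $s_j(u)^2+s_j(0)^2\le CR_j\bar v_j$. Therefore
$$\sum_j\big(s_j(u)+s_j(0)\big)\le C\sqrt{vn\rho/\Phi}.\tag{9}$$

Fix $j$, and let $Q_x$ be the law of message $j$ on input $x$. Let $S_u=\{y:Q_u(y)>6nQ_0(y)\}$. As in [2], apply privacy on $(u,0,\dots,0)$ and $(0,\dots,0)$ to the event that some message lies in $S_u$. This gives $Q_u(S_u)\le enQ_0(S_u)+\delta$, so $Q_u(S_u)\le2\delta$.

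Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $\lambda=\sqrt{2\ln(12nd)/d}$. Split $\sum_yQ_u(y)\langle u,f_j(y)\rangle$ into three parts.

- Symbols in $S_u$ contribute at most $\sqrt{2\delta}\,s_j(u)\le\lambda s_j(u)$.
- Other symbols with $|\langle u,f_j(y)\rangle|\le\lambda\|f_j(y)\|_2$ contribute at most $\lambda s_j(u)$.
- The remaining symbols satisfy $Q_u\le6nQ_0$. By Hoeffding's inequality, their contribution averaged over $u$ is at most $12ne^{-d\lambda^2/2}s_j(0)\le\lambda s_j(0)$.

By unbiasedness, the total over $j$ equals $\langle u,u\rangle=1$. Averaging over $u$ and using (9) gives $1\le C\lambda\sqrt{vn\rho/\Phi}$. Thus $v\ge cd\Phi/(n\rho\log(nd))$. ∎

## Appendix C: Proof of Lemma 3 (Binomial Noise)

Let $I$ be the set of integers in $[(r+1)/4,\,3(r+1)/4]$. Define $\lambda(z)=z/(r+1-z)$ on $I$, $\lambda(z)=1/3$ below $I$, and $\lambda(z)=3$ above $I$. Let $\tilde X$ have the probability mass function $w$ determined by $w(z-1)=\lambda(z)w(z)$.

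Before normalization, $w$ can be taken equal to the binomial mass function on $I\cup\{\min I-1\}$. It then decays geometrically on both sides. By Hoeffding's inequality, both laws put mass at most $Ce^{-cr}$ outside $I$. This proves the total variation bound.

The law of $\tilde X+\mathrm{Bern}(u)$ is $Q_u=w\cdot(1-u+u\lambda)$. Hence
$$\frac{Q_u}{Q_{u'}}=1+(u-u')\sigma,\qquad\sigma=\frac{\lambda-1}{1-u'+u'\lambda}.$$
We have $|\sigma|\le6$ everywhere, $|\sigma(z)|\le12|2z-r-1|/(r+1)$ on $I$, and $Q_{u'}\le3w$. It follows that $Q_{u'}(|\sigma|>s)\le Ce^{-crs^2}$ for all $s\ge0$.

Under $Q_{u'}$, the variable $\sigma$ has mean zero, so this tail bound gives $\mathbb Ee^{\theta\sigma}\le e^{C\theta^2/r}$ for all real $\theta$. For $\alpha\ge2$,
$$D_\alpha(Q_u\|Q_{u'})\le\frac{\ln\mathbb Ee^{\alpha(u-u')\sigma}}{\alpha-1}\le\frac{C\alpha(u-u')^2}{r}.$$
Monotonicity of $D_\alpha$ covers $1<\alpha<2$. ∎

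## Appendix D: Proofs of Theorems 2 and 3 (Bounded Scalars)

### A. Independent Messages: Theorem 2

**Protocol.** For a large constant $C_1$, set
$$\ell=\Big\lceil C_1\sqrt{k^3/(n\rho)}\Big\rceil,\qquad K=k-\ell+1,\qquad\gamma=\ell/k.$$
The assumed range of $k$ gives $\ell\le2C_1\sqrt{k^3/(n\rho)}\le k/2$. Writing $[\,\cdot\,]_0^1$ for clipping to $[0,1]$, define
$$u_j(x)=\Big[\frac{Kx-j+\ell}\ell\Big]_0^1=\frac1\ell\sum_{a=0}^{\ell-1}\big[Kx+a-j+1\big]_0^1.$$
Independently for each $j\in[k]$, the client sends a fair coin with probability $\gamma$, and $\mathrm{Bern}(u_j(x))$ otherwise.

**MSE.** The second expression gives $\sum_ju_j(x)=Kx+(\ell-1)/2$. So the sum of a client's bits, shifted by a constant and divided by $(1-\gamma)K$, is unbiased for $x$.

At most $\ell$ of the $u_j(x)$ lie in $(0,1)$. The sum of the bits therefore has variance at most $\ell/4+k\gamma/2\le\ell$. This gives $\mathsf{MSE}\le16\ell/(nk^2)$, as required.

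**Privacy.** Except with probability $Cke^{-c\gamma n}$, every shuffler receives at least $r=\lceil\gamma n/4\rceil$ fair coins from the unchanged clients. Note that $\gamma n\ge\sqrt{nk/\rho}$. Condition on these clients' randomness, except for the values of $r$ coins per shuffler. Replace each sum of $r$ coins by an independent copy of $\tilde X$.

At almost every $x$, at most $\ell$ of the functions $u_j$ have nonzero slope, and that slope is $K/\ell$. Thus $\|u(x)-u(x')\|_2\le k\Delta/\sqrt\ell$, where $\Delta=|x-x'|$. Lemma 3 and subadditivity give
$$\mathsf z^2\le\frac{Ck^2\Delta^2}{\ell r}\le\frac{Ck^3\Delta^2}{\ell^2n}\le\rho\Delta^2.$$
Mix over the conditioning, using one fixed law on the exceptional event. ∎

### B. Correlated Messages: Theorem 3

**MSE.** By telescoping, the data word has value $2^{-m}Z_m+2\sum_{j=0}^m2^{-j}$.

For $j<m$, both decoy choices have value $2^{-j}$. The decoy word therefore has value $\sum_{j\equiv\pi}2^{-j}-2^{-m}\xi$. Here $\xi\sim\mathrm{Bern}(1/4)$ indicates that $m\equiv\pi$ and that the second choice was made in row $m$.

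It follows that $2^{-m}(Z_m-\xi+1/4)$ is an affine function of the transmitted bits, whichever order the words are in. It has mean $x$ and variance at most $4^{-m}$. The analyzer averages it over the clients.

**Privacy.** Suppose the input of client 1 changes. Classify the other clients by $(\pi,p,q)$ and the position of their decoy. Except with probability $Ce^{-cn}$, each of the $48$ classes has at least $r=\lceil n/100\rceil$ members.

Select $r$ clients from each class whose decoys occupy the position of client 1's data word. Condition on all randomness except their decoy coins and client 1's roundings $Z=(Z_0,\dots,Z_m)$. With $a(Z)$ denoting client 1's data word, the view is a fixed function of
$$a(Z)+\sum_{j,p,q}X_{j,p,q}\,\mathbf v_{j,p,q},\qquad\mathbf v_{j,p,q}=\mathbf e_{j,p}-\mathbf e_{j+1,q}-\mathbf e_{j+1,q+1},\tag{10}$$
where the $X_{j,p,q}$ are independent $\mathrm{Bin}(r,1/2)$ variables. Replace them by independent copies of $\tilde X$, at total variation cost $C(m+1)e^{-cn}$. Let $F_x$ be the resulting law of (10) when client 1 holds $x$.

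First suppose that $x$ and $x'$ lie in one cell $[i2^{-m},(i+1)2^{-m}]$. Throughout this cell, $Z_j=z_j+\mathrm{Bern}(2^jx-z_j)$ for fixed integers $z_j$. These satisfy $z_0=0$ and $z_j-2z_{j-1}\in\{0,1\}$, so every combination of the Bernoulli outcomes gives a valid data word.

Change the Bernoulli parameters from those of $x$ to those of $x'$, one level at a time. At level $j$, condition on the other roundings. Increasing $Z_j$ by one raises $D_j$ by one and, if $j<m$, lowers $D_{j+1}$ by two. It therefore adds exactly one of the vectors $\mathbf v_{j,p,q}$ to the data word.

Thus (10) is a post-processing of $\tilde X$ plus the Bernoulli variable at level $j$. By Lemma 3 and the mixture property, this step has $\mathsf z\le C2^j|x-x'|/\sqrt r$. The triangle inequality gives
$$\mathsf z(F_x,F_{x'})\le C2^m|x-x'|/\sqrt n.$$

For general $x$ and $x'$, split the interval between them at the cell boundaries and apply the triangle inequality again. The total variation cost is paid only at $x$ and $x'$. Finally, mix over the conditioning, using one fixed law on the exceptional event. ∎

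## Appendix E: Proofs of Lemma 4 and Theorem 5 (Bounded $\ell_2$-norm Vectors)

**Proof of Lemma 4.** We use the uncertainty principle of [18]. There are absolute constants $\eta<1$ and $\kappa>0$ such that, for every $d$, some $U\in\mathbb R^{2d\times d}$ with $U^\top U=I$ satisfies
$$\|(Uy)_S\|_2\le\eta\|y\|_2\quad\text{for all }y\text{ and all }|S|\le\kappa d.$$

Put $L=2/(1-\eta^2)$ and $\tau=L\sqrt{2/(\kappa d)}$. Let $\phi$ clip each coordinate to $[-\tau,\tau]$. Then $T(y)=U^\top\phi(Uy)$ is the gradient of a convex function $\Psi$.

If $\|y\|_2,\|y'\|_2\le L$, at most $2L^2/\tau^2=\kappa d$ coordinates are clipped in $Uy$ or $Uy'$. Since clipping is monotone,
$$\langle T(y)-T(y'),y-y'\rangle\ge(1-\eta^2)\|y-y'\|_2^2.\tag{11}$$

For $\|x\|_2\le1$, let $y(x)$ minimize $\Psi(y)-\langle x,y\rangle$ over the ball of radius $L$. On the boundary, (11) with $y'=0$ gives $\langle T(y)-x,y\rangle\ge L>0$. The minimizer is therefore interior, and $T(y(x))=x$. By (11), the map $x\mapsto y(x)$ is $(1-\eta^2)^{-1}$-Lipschitz. Take $a(x)=\phi(Uy(x))$. ∎

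**Proof of Theorem 5.** Map each coordinate of $a(x_i)$ affinely from $[-\tau,\tau]$ to $[0,1]$. Run an independent copy of a scalar protocol on each coordinate, with parameter $\rho'=c\rho/d$. The analyzer undoes the scaling and applies $U^\top$.

The total variation errors add over the $2d$ coordinates. Subadditivity and Lemma 4 give
$$\mathsf z^2\le\frac{\rho'\|a(x)-a(x')\|_2^2}{4\tau^2}\le\rho\|x-x'\|_2^2.$$
The estimate is unbiased, and its MSE is at most $8d\tau^2=O(1)$ times the scalar MSE.

For (a), use Theorem 2 with $\lfloor k/(2d)\rfloor$ messages per coordinate. For (b), use Theorem 3 with the largest $m$ such that $C4^m\le n\rho'$. ∎
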